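\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}

\title{\Large\textbf{On the Price of Greedy Parsing for Dictionary-Based Text Compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy parsing is optimal for suffix-closed dynamic dictionaries, such as the sliding window of LZ77. One-step-lookahead parsing is optimal for prefix-closed ones. We show that these two classes have very different compression power.

Consider dictionaries of at most $M$ phrases, determined by the text already processed, with fixed-length pointers. On every biased binary memoryless source, greedy parsing has redundancy $\Omega(1/\log M)$ per symbol, whatever the dictionary. The same holds for every parsing over a suffix-closed or a static dictionary. In contrast, we construct prefix-closed dictionaries for which one step of lookahead gives redundancy $O(1/M)$. This is the best possible for prefix-closed dictionaries, up to a factor $\log M$. The construction also works on individual texts: with $O(n^2)$ phrases it matches any given statistical model, within $O(\log n)$ bits, on every binary text of length $n$. The bound for greedy parsing extends to non-lattice finite-state sources over any alphabet, while the $O(1/M)$ bound fails for some large alphabets.
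\end{abstract}

\section*{Introduction}

A dictionary compressor cuts a text into phrases and replaces each phrase by a pointer. Under the uniform cost model, a pointer into a dictionary of $M$ phrases takes $\log_2 M$ bits, and a parsing is optimal when it has the fewest phrases. The theory of parsing optimality explains how to make the best use of a given dictionary. The designer of a compressor chooses the dictionary too, and faces a further question. Is anything lost by choosing it so that the greedy parsing is optimal?

We measure the loss by the redundancy, that is, the excess of the expected output length over the entropy. Parsing and redundancy have mostly been studied apart, and we first go through the relevant results in order of time.

In 1967, Tunstall \cite{tunstall} found the best static prefix-free dictionary of a given size for a memoryless source. On a biased binary source its redundancy per symbol has order $1/\log M$, which means that a constant number of bits is lost on each phrase. See \cite{drs} for precise asymptotics and \cite{sg} for sources with memory. Dynamic dictionaries came ten years later with the LZ77 algorithm \cite{lz77}.

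In 1985, Hartman and Rodeh \cite{hr} showed that looking one phrase ahead suffices to parse optimally over a static prefix-closed dictionary. Horspool \cite{horspool} later tested this rule on dynamic dictionaries. Matias and Sahinalp \cite{ms} proved it optimal for prefix-closed dynamic dictionaries and named it \emph{flexible parsing}.

In 1994, following Rissanen and Langdon \cite{rl}, Bell and Witten \cite{bw} studied how greedy dictionary schemes can be simulated by statistical coders, which encode one symbol at a time. We shall be interested in the opposite simulation.

In 1996, Cohn and Khazan \cite{ck} proved greedy parsing optimal for static suffix-closed dictionaries. In the static case, reversing the text exchanges the two closure properties.

In 1999, Savari \cite{savari} showed that greedy parsing over a dictionary that is not prefix-free can beat Tunstall's code. In 2001, Yamamoto and Yokoo \cite{yy} obtained gains by switching among several dictionaries. These results raise the question of whether such schemes can improve the order $1/\log M$.

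In 2012, Crochemore, Langiu and Mignosi \cite{clm} identified a dynamic form of the suffix-closed property under which greedy parsing remains optimal. They showed that it holds for LZ77 with a bounded window. Their model of bounded dynamic dictionaries is the one used here.

In 2014, Shayevitz, Meron, Feder and Zamir \cite{smfz} proved that the redundancy of a suitably modified arithmetic coder decays exponentially with its delay. For codes that restart after each phrase, it decays only polynomially on almost all sources. This is the work closest in spirit to ours. Their coder is not a dictionary scheme, and they point out that greedy parsing over general dictionaries falls outside the class of codes that restart.

\medskip

In this paper we determine what greedy parsing costs. For a binary memoryless source with probabilities $p$ and $1-p$, where $p\notin\{0,\frac12,1\}$, the least redundancy per symbol with $M$ phrases and uniform cost is as follows.

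\begin{center}
\begin{tabular}{lll}
\hline
dictionary & parsing & least redundancy\\
\hline
any dynamic & greedy & $\Theta(1/\log M)$\\
suffix-closed dynamic & optimal & $\Theta(1/\log M)$\\
any static & optimal & $\Theta(1/\log M)$\\
prefix-closed dynamic & flexible & $O(1/M)$ and $\Omega(1/(M\log M))$\\
\hline
\end{tabular}
\end{center}

The upper bounds in the first three rows are classical. The table says that, to come within $\rho$ of the entropy, a greedy parser needs $2^{\Theta(1/\rho)}$ phrases, while a parser that looks one phrase ahead needs only $O(1/\rho)$. The gain requires both a dynamic dictionary and a non-greedy parsing. The upper bound in the last row comes from a stronger fact: on binary texts, flexible parsing can simulate any statistical model, text by text. All our statements concern fixed-length pointers. We make no claim about pointers that are themselves entropy coded.

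Section \ref{sec:model} fixes the model. Section \ref{sec:greedy} proves the lower bound for greedy parsing, and Section \ref{sec:prefix} builds the prefix-closed dictionaries. Section \ref{sec:limits} gives lower bounds for optimal parsing over prefix-closed dictionaries, over static dictionaries and over large alphabets.

\section{Bounded Dynamic Dictionaries}\label{sec:model}

Let $\Sigma$ be a finite alphabet with at least two letters. We view $\Sigma^*$ as a tree. The words of $u\Sigma^*$ are the \emph{extensions} of $u$, and those of $u\Sigma^+$ lie \emph{below} $u$. Two words are \emph{incomparable} if neither is a prefix of the other. Code lengths are measured in nats.

\begin{definition}
A \emph{dynamic dictionary of size $M$} assigns to every word $u$ a set $D(u)$ of at most $M$ nonempty words, the phrases available once $u$ has been processed. It is \emph{static} if $D(u)$ does not depend on $u$. It is \emph{prefix-closed} if each $D(u)$ contains the nonempty prefixes of its phrases. It is \emph{suffix-closed} if $vw\in D(u)$, with $w$ nonempty, implies $w\in D(uv)$.
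\end{definition}

A \emph{parsing} of a text $T$ is a factorization $T=w_1\cdots w_k$ with $w_j\in D(w_1\cdots w_{j-1})$ for all $j$, except that $w_k$ may be just a nonempty prefix of a phrase. The decoder is assumed to know $|T|$. The parsing costs $k\ln M$. The \emph{greedy} parsing ends as soon as the rest of the text is a prefix of an available phrase. Until then it takes the longest matching phrase. We write $N(T)$ for the number of phrases of the parsing under discussion, with $N(T)=\infty$ if it does not exist.

\begin{proposition}[\cite{ck,clm}]\label{pro:suffix}
Over a suffix-closed dictionary, the greedy parsing is optimal.
\end{proposition}

Our suffix-closed property is implied by the one in \cite{clm}, and it is all that the proof needs. If the greedy parser stands within a phrase of another parsing, then the rest of that phrase is available to it, so it never falls behind.

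Now let $D$ be prefix-closed, with all the letters in every $D(u)$. For a position $i<|T|$, let $r(i)$ be the position reached by the longest phrase matching at $i$. From $i$, the \emph{flexible} parsing goes to the end of the text if $r(i)=|T|$. Otherwise it goes to a position $j$ with $i<j\le r(i)$ that maximizes $r(j)$.

\begin{proposition}[\cite{hr,ms}]\label{pro:flex}
Over a prefix-closed dictionary that always contains the letters, the flexible parsing is optimal.
\end{proposition}

\begin{proof}
The positions reachable with at most $k$ phrases form an interval $[0,f_k]$, and $f_{k+1}=\max_{j\le f_k}r(j)>f_k$ as long as $f_k<|T|$. We claim that the position $i_k$ reached after $k$ flexible steps satisfies $r(i_k)=f_{k+1}$. This is clear for $k=0$. Suppose it holds for $k$ and $f_{k+1}<|T|$. The positions $j\le i_k$ have $r(j)\le f_{k+1}<f_{k+2}$. So the maximum defining $f_{k+2}$ is attained in $(i_k,r(i_k)]$, and the claim holds for $k+1$.
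\end{proof}

A \emph{model} $Q$ gives a probability $Q(a\mid u)$ to each letter $a$ after each word $u$. Multiplying these gives a probability $Q(u)$ to every word. A \emph{finite-state source} is a model $P$ in which $P(a\mid u)$ is positive and depends only on $a$ and on the state reached by $u$ in a strongly connected deterministic finite automaton. It is \emph{memoryless} if there is one state. We write $\delta$ for the least value of $P(a\mid u)$, and we call $y(u)=-\ln P(u)$ the \emph{information} of $u$.

Let $T$ be a random text of length $n$ drawn from $P$. Its entropy is $H_n=\E\,y(T)=\Theta(n)$. The \emph{redundancy} of a scheme is
\[
R_n=\E N(T)\cdot\ln M-H_n ,
\]
and its redundancy per symbol is $\limsup R_n/n$. Unless stated otherwise, constants and the meaning of ``$M$ large'' depend on $P$ only.

\begin{definition}
A finite-state source is \emph{non-lattice} if there are two closed walks from some state whose probabilities have logarithms in irrational ratio. A source is \emph{admissible} if it is non-lattice, or if it is memoryless and there is no integer $b$ such that all its letter probabilities are powers of $1/b$.
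\end{definition}

Every binary memoryless source other than the fair coin is admissible. The fair coin has to be excluded, since cutting the text into blocks of equal length encodes it with no redundancy per symbol.

All our lower bounds pass through the following inequality of Kraft type.

\begin{lemma}\label{lem:kraft}
Let $M\ge3$, $0<s\le\frac12$, $0<g\le1$ and $K\ge1$. Suppose that for every $k\ge1$
\[
\sum_{T\in\Sigma^n,\ N(T)=k}P(T)^s\le K\,\bigl(e^{-g}M^{1-s}\bigr)^k .
\]
Then $R_n\ge gH_n/\ln M-4\ln(Kn)$.
\end{lemma}

\begin{proof}
We may assume that $N$ is always finite, so that $1\le N\le n$. Summing over $k$ gives $\E\bigl[P(T)^{s-1}(e^{-g}M^{1-s})^{-N}\bigr]\le Kn$. By Jensen's inequality, $g\,\E N-(1-s)R_n\le\ln(Kn)$, and therefore $R_n\ge g\,\E N-2\ln(Kn)$. In particular $\E N=(H_n+R_n)/\ln M\ge(H_n-2\ln(Kn))/\ln M$. Substitute this in the previous inequality.
\end{proof}

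We also need two facts about memoryless sources. For such a source, let $\alpha$ and $\alpha'$ be the least and the greatest information of a letter, and put $C=1/(1-e^{-\alpha/2})$.

\begin{lemma}\label{lem:count}
Let $P$ be memoryless.
\begin{enumerate}
\item[(a)] For every real $t$, at most $Ce^t$ words have $y(w)\le t$, and the sum of $\sqrt{P(w)}$ over them is at most $Ce^{t/2}$. The sum of $\sqrt{P(w)}$ over any set of at most $m$ words is at most $(C+1)\sqrt m$.
\item[(b)] If $P$ is not uniform, there are $d,\eta>0$ such that, for every $t>0$, the words with $t\le y(w)\le t+d$ have total probability at most $1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The words with information in $(t-(j+1)\alpha,\,t-j\alpha]$ are pairwise incomparable, so their total probability is at most $1$. Hence they number at most $e^{t-j\alpha}$, and they contribute at most $e^{(t-j\alpha)/2}$ to the sum. Add these bounds over $j\ge0$. For the last statement, split the set at $t=\ln m$.

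(b) Take $0<d<\min(\alpha,\alpha'-\alpha)$. The words in question are pairwise incomparable. Their total probability is thus the probability that one of them is a prefix of an infinite random text. The first prefix with information at least $t-\alpha'$ has information less than $t$. Continue it with a most probable letter as long as the information stays less than $t$, and then with a least probable letter. This continuation jumps over $[t,t+d]$, and its probability is at least $\eta=e^{-2\alpha'}$.
\end{proof}

\section{Greedy Parsing Redundancy}\label{sec:greedy}

A fixed-length pointer is used without loss only when its $M$ values are equally likely. The texts on which the greedy parser makes a given sequence of choices form a connected part of the tree $\Sigma^*$. We show that connected parts cannot have nearly equal probabilities.

\begin{definition}
A \emph{region} is a set $S=r\Sigma^*\setminus(h_1\Sigma^*\cup\dots\cup h_\nu\Sigma^*)$, where $\nu\ge0$ and the $h_i$ are pairwise incomparable words below $r$. We call $r$ its \emph{root}, the $h_i$ its \emph{holes}, and $\mu(S)=P(r)-\sum_iP(h_i)$ its \emph{mass}. The number of holes is written $\nu(S)$.
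\end{definition}

The holes are exactly the words outside $S$ whose parent is in $S$. For all large $n$, the mass is the total probability of $S\cap\Sigma^n$, so it is additive over finite partitions. A region that meets $v\Sigma^*$ either contains $v$ or has its root below $v$.

Given a unit $\theta>0$, the \emph{weight} of a word $v$ is $x(v)=P(v)/\theta$, and the weight of a region $S$ is $\mu(S)/\theta$. Given also a tolerance $\tau$, a region is \emph{balanced} if its weight lies in $[e^{-\tau},e^{\tau}]$.

\begin{lemma}\label{lem:local}
Let $P$ be admissible. There are $X>1$ and $0<\tau<\ln2$ with the following property. Let $\theta>0$, and let $z$ be a word with $\delta X<x(z)\le X$. Suppose that $z\Sigma^*$ is partitioned into finitely many regions, and that all those not containing $z$ are balanced. Then the region containing $z$ has weight greater than $e^\tau$.
\end{lemma}

\begin{proof}
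Say that $v$ is \emph{blocking} if $x(v)>e^\tau$ and $x(va)<e^{-\tau}$ for every letter $a$. If $z$ has a blocking extension $v$, we are done. Indeed, no balanced region has its root below $v$. So $v\Sigma^*$ lies in a single region, which has weight greater than $e^\tau$ and must be the one containing $z$.

\emph{Non-lattice sources.} Every letter lowers $\ln x$ by at least $\sigma=-\ln(1-\delta)$. Let $\alpha_1$ and $\alpha_2$ be the informations of the two closed walks. Their ratio is irrational, so every interval of length $\sigma/3$ lying far enough to the right contains a number $i\alpha_1+j\alpha_2$ with integers $i,j\ge0$. From $z$ we reach the state of these walks with a bounded number of letters. If $X$ is large, repeating the walks then gives an extension $v$ with $\sigma/3\le\ln x(v)\le2\sigma/3$. This word is blocking when $\tau<\sigma/3$.

\emph{Memoryless sources.} An admissible source is not uniform, so Lemma \ref{lem:count}(b) provides $d$ and $\eta$. Fix $X>\max(\delta^{-2},2/(\eta\delta))$. The tolerance $\tau\le d/2$ will be small in terms of $P$ and $X$.

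Suppose that some extension $v$ of $z$ has $\ln x(v)$ positive and at distance more than $\tau$ from $\alpha\mathbb Z$. Appending copies of a most probable letter brings $\ln x$ into $(\tau,\alpha-\tau)$, which gives a blocking word. So assume that there is no such $v$. The word $z$ and its children have weight greater than $1$. Hence the information of each letter is within $2\tau$ of $\alpha\mathbb Z$. For small $\tau$, this forces $P(a)=\beta^{-m_a}$ for every letter $a$, where $\beta=e^\alpha$, the $m_a$ are positive integers and some $m_a$ equals $1$. It follows that $\ln x(v)$ is within $\tau$ of $\alpha\mathbb Z$ for every extension $v$ of $z$.

We claim that no $\beta^i$ with $i\ge1$ is rational. The equation $\sum_a\beta^{-m_a}=1$ shows that $\beta$ is an algebraic integer. It is not an integer, by admissibility, so it is irrational. Suppose that $i\ge2$ is the least exponent with $\beta^i$ rational. Then $Y^i-\beta^i$ is irreducible over $\mathbb Q$, because a monic factor of degree $j$ has a constant term of modulus $\beta^j$. Thus $1,\beta^{-1},\dots,\beta^{-(i-1)}$ are linearly independent over $\mathbb Q$. In this basis, $\sum_a\beta^{-m_a}$ has a positive coefficient on $\beta^{-1}$, so it cannot equal $1$. This proves the claim.

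Let $v$ be the root of a region not containing $z$. Then $v\Sigma^*$ is a union of $j$ balanced regions, where $1\le j\le2X$. So $|\ln x(v)-\ln j|\le\tau$, and $\ln j$ is within $2\tau$ of $\alpha\mathbb Z$. By the claim, for small $\tau$ this forces $j=1$. Hence $v=zw$ with $|y(w)-\ln x(z)|\le\tau$. By Lemma \ref{lem:count}(b), the regions not containing $z$ have total weight at most $(1-\eta)x(z)$. The remaining region has weight at least $\eta x(z)>2$.
\end{proof}

\begin{lemma}\label{lem:partition}
Let $P$ be admissible. There is $0<\kappa<1$ such that, if $m>X$ and a region $S$ with at most $\kappa m$ holes is partitioned into at most $m$ regions $S_j$, then
\[
\sum_j\sqrt{\mu(S_j)}\le(1-\kappa)\sqrt{m\,\mu(S)} .
\]
\end{lemma}

\begin{proof}
We may assume $\mu(S)>0$. Take $\theta=\mu(S)/m$, and let $x_1,\dots,x_m$ be the weights of the parts, padded with zeros. They add up to $m$. If the inequality fails, then
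\[
\sum_j(\sqrt{x_j}-1)^2=2m-2\sum_j\sqrt{x_j}<2\kappa m .
\]
There is a constant $C_1$ such that $1+x\le C_1(\sqrt x-1)^2$ for all $x\ge0$ outside $[e^{-\tau},e^\tau]$. So the number $U$ of unbalanced parts and their total weight $W$ satisfy $U+W\le2C_1\kappa m$.

The root of $S$ has weight at least $m>X$. Let $Z$ be the set of words of $S$ that have weight at most $X$ and whose parent has weight greater than $X$. These words are pairwise incomparable and have weight greater than $\delta X$. Every long enough word of $S$ extends one of them, so $|Z|\ge m/X$.

At most $\kappa m+U$ words of $Z$ have below them a hole of $S$ or the root of an unbalanced part. For every other $z\in Z$ we have $z\Sigma^*\subseteq S$, and Lemma \ref{lem:local} applies to the induced partition of $z\Sigma^*$. The part containing $z$ is therefore unbalanced, and it has weight greater than $1$ inside $z\Sigma^*$. The sets $z\Sigma^*$ are disjoint, so there are at most $W$ such words $z$. Hence
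\[
m/X\le\kappa m+U+W\le(1+2C_1)\kappa m ,
\]
which is false for small $\kappa$.
\end{proof}

One difficulty remains. A greedy step reveals that the longer phrases did not match. This information about the future accumulates in the form of holes, and Lemma \ref{lem:partition} says nothing about regions with many holes. We deal with them by a potential function.

\begin{theorem}\label{the:greedy}
Let $P$ be admissible. There is $c>0$ such that, for all large $M$ and all $n$, the greedy parsing over any dynamic dictionary of size $M$ has
\[
R_n\ge\frac{cn}{\ln M}-4\ln(nM).
\]
This remains true if the dictionary may depend on the sequence of previous phrases, and not only on their concatenation.
\end{theorem}

\begin{proof}
For a sequence of phrases $\pi=(w_1,\dots,w_k)$, let $S_\pi$ be the set of words on which repeated longest matching, without truncation, begins with $\pi$. For the empty sequence this is $\Sigma^*$.

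Suppose that $S_\pi$ is a region with root $u=w_1\cdots w_k$, and let $F$ be the set of phrases available after $\pi$. For $w\in F$, the set $S_{\pi,w}$ is obtained from $S_\pi\cap uw\Sigma^*$ by removing $uw'\Sigma^*$ for each $w'\in F$ below $w$. So it is empty or a region with root $uw$. The words of $S_\pi$ on which no further phrase matches form one more region. Thus $S_\pi$ is partitioned into at most $m=M+1$ regions $S_j$. A hole of a part is either a hole of $S_\pi$ or one of the words $uw$, and no word is a hole of two parts. Hence
\[
\sum_j\nu(S_j)\le\nu(S_\pi)+m .
\]

Put $\lambda=\kappa^2/8$ and $\Phi(S)=\sqrt{\mu(S)(1+\lambda\nu(S))}$. We claim that
\begin{equation}\label{eq:potential}
\sum_j\Phi(S_j)\le(1-\kappa/2)\sqrt m\;\Phi(S_\pi).
\end{equation}
Write $\mu$ and $\nu$ for the mass and the number of holes of $S_\pi$. If $\nu\le\kappa m$, then Lemma \ref{lem:partition} and the Cauchy--Schwarz inequality give
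\begin{align*}
\sum_j\Phi(S_j)&\le\sum_j\sqrt{\mu(S_j)}+\sum_j\sqrt{\lambda\,\mu(S_j)\,\nu(S_j)}\\
&\le(1-\kappa)\sqrt{m\mu}+\sqrt{2\lambda m\mu}=(1-\kappa/2)\sqrt{m\mu}.
\end{align*}
If $\nu>\kappa m$, then the Cauchy--Schwarz inequality alone gives
\[
\Bigl(\sum_j\Phi(S_j)\Bigr)^2\le\mu\,(2m+\lambda\nu)\le\Bigl(\frac{2}{\lambda\kappa}+1\Bigr)\mu\lambda\nu\le\frac m4\,\Phi(S_\pi)^2
\]
for large $M$. This proves \eqref{eq:potential}. Since $\Phi(\Sigma^*)=1$, induction yields, for large $M$,
\[
\sum_{|\pi|=k}\sqrt{\mu(S_\pi)}\le\bigl((1-\kappa/2)\sqrt{M+1}\bigr)^k\le\bigl(e^{-\kappa/4}\sqrt M\bigr)^k .
\]

Now let $T\in\Sigma^n$ have $k$ greedy phrases, and let $\pi$ consist of the first $k-1$. At each of these $k-1$ steps, the rest of $T$ was not a prefix of any available phrase. Extending $T$ therefore changes none of these steps. So $T\Sigma^*\subseteq S_\pi$, and $P(T)\le\mu(S_\pi)$. Moreover, $T$ is determined by $n$, by $\pi$ and by one more pointer, so each $\pi$ arises from at most $M$ texts. Lemma \ref{lem:kraft} applies with $s=\frac12$, $g=\kappa/4$ and $K=M$.
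\end{proof}

\begin{corollary}\label{cor:suffix}
For an admissible source, the bound of Theorem \ref{the:greedy} holds for every parsing over a suffix-closed dictionary. In particular, it holds for every parsing over a bounded LZ77 dictionary with fixed-length pointers.
\end{corollary}

This follows from Proposition \ref{pro:suffix} and from the fact, proved in \cite{clm}, that the LZ77 dictionary is suffix-closed.

For memoryless sources the order $1/\ln M$ is attained by the usual threshold construction. Take the static dictionary of all nonempty words with $y(w)\le\ln(M/C)$. It is suffix-closed, and it has at most $M$ phrases by Lemma \ref{lem:count}(a). Every greedy phrase but the last has information greater than $\ln(M/C)-\alpha'$. Hence $R_n=O(n/\ln M+\ln M)$.

\section{Prefix-Closed Dynamic Dictionaries}\label{sec:prefix}

In this section $\Sigma=\{0,1\}$.

\begin{theorem}\label{the:prefix}
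Let $Q$ be a binary model with $Q(a\mid u)\ge\delta$ for all $a$ and $u$, and let $M\ge2$ satisfy $\delta M\ge20\ln M$. There is a prefix-closed dynamic dictionary of size $M$, always containing both letters, over which the flexible parsing of every text $T$ satisfies
\[
N(T)\ln M\le\Bigl(1+\frac{40}{\delta M}\Bigr)\ln\frac1{Q(T)}+2\ln M .
\]
Its phrases have length at most $2L$, where $L=\lceil2\delta^{-1}\ln M\rceil$.
\end{theorem}

We use the intervals of arithmetic coding. The empty word has interval $[0,1)$. The half-open interval $I(u)$ has length $Q(u)$ and is cut into $I(u0)$ on the left and $I(u1)$ on the right.

An arithmetic decoder remembers an interval in addition to the text it has produced. As in \cite{smfz}, we must prevent that interval from straddling a cut for long. We have two further constraints. Our dictionary sees only the text, so the interval has to be recoverable from the place where the last phrase ended. Also, all the prefixes of a phrase take up pointers, so almost all of them have to be useful. Both constraints are met by storing intervals in the nodes of a tree, in the manner of a digital search tree \cite{ce}.

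\begin{lemma}\label{lem:place}
Let $J_1,\dots,J_m$, with $m\ge1$, be disjoint nonempty subintervals of $I(z)$. There are distinct extensions $v_1,\dots,v_m$ of $z$ such that $J_i\subseteq I(v_i)$ for all $i$, and such that the set $\{v_1,\dots,v_m\}$ contains the whole path from $z$ to each of its elements.
\end{lemma}

\begin{proof}
At most one of the intervals meets both $I(z0)$ and $I(z1)$. Assign it to $z$. If there is none, assign any one of the intervals to $z$. Each of the others lies in $I(z0)$ or in $I(z1)$. Apply induction on $m$ to each of these two families that is not empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:prefix}]
Put $B=M-4L-2$. Since $\delta\le\frac12$, the hypothesis gives $M>27$ and
\[
4L+2\le10\,\delta^{-1}\ln M\le M/2 .
\]
Also $(1-\delta)^L\le M^{-2}\le B^{-2}$.

\medskip\noindent\emph{Cells.}
A \emph{cell} is a pair $(J,u)$, where $J$ is a nonempty interval that is a union of intervals $I(uw)$ with $|w|=L$. We call $u$ its \emph{host}. We build a tree of cells, whose root is $[0,1)$ hosted by the empty word. The children of a cell $(J,u)$ are defined as follows.

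Call a word $v$ below $u$ a \emph{border} word if $I(v)$ meets $J$ without being contained in it. Such a word has $|v|<|u|+L$, and $I(v)$ has an endpoint of $J$ in its interior. So there are at most two border words of each length, and at most $2(L-1)$ in all. Let $Z$ be the set of words $z$ below $u$ such that $I(z)\subseteq J$ and the parent of $z$ is $u$ or a border word. The intervals $I(z)$ with $z\in Z$ partition $J$. The words of $Z$ are the leaves of a binary tree whose internal nodes are $u$ and the border words. Hence $|Z|\le2L$.

Fix $z\in Z$. Each interval $I(zw)$ with $|w|=L$ has length at most $|J|/B^2$. Going from left to right, group these intervals into maximal runs of total length at most $|J|/B$. Every run but the last is longer than $|J|(B-1)/B^2$. Give hosts to these runs by applying Lemma \ref{lem:place} at $z$. The children of $(J,u)$ are all the runs obtained for all $z\in Z$, with their hosts. Their number is at most
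\[
|Z|+\frac{B^2}{B-1}\le2L+B+2 .
\]

Let $(J',v)$ be a child obtained from $z$. Since $I(v)$ contains some $I(zw)$ with $|w|=L$, we have $|z|\le|v|\le|z|+L$. So $(J',v)$ is again a cell, and
\begin{equation}\label{eq:child}
J'\subseteq I(v)\subseteq J,\qquad |J'|\le|J|/B,\qquad v\in u\Sigma^+,\qquad |v|\le|u|+2L .
\end{equation}
The intervals of the children partition $J$. Their hosts are distinct, because the words of $Z$ are pairwise incomparable.

\medskip\noindent\emph{No word hosts two cells of the tree.}
Suppose that two different cells $\Gamma$ and $\Gamma'$ have the same host $v$. Hosts get strictly longer along a branch. So neither cell is an ancestor of the other, and in particular neither is the root. The interval of $\Gamma'$ lies in $I(v)$, which by \eqref{eq:child} lies in the interval of the parent of $\Gamma$. Two cells whose intervals meet are on a common branch. Hence $\Gamma'$ is a proper descendant of the parent of $\Gamma$. Symmetrically, $\Gamma$ is a proper descendant of the parent of $\Gamma'$. The two cells thus have the same depth and the same parent. But siblings have distinct hosts, a contradiction.

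\medskip\noindent\emph{The dictionary.}
If $u$ hosts no cell, let $D(u)=\{0,1\}$. Otherwise $u$ hosts exactly one cell. Let $D(u)$ then consist of the two letters and of all $w$ such that $uw$ is a border word of that cell or the host of one of its children. We have
\[
|D(u)|\le2+2(L-1)+(2L+B+2)=M .
\]
A word strictly between $u$ and a border word, or strictly between $u$ and a word of $Z$, is a border word. Together with the path property in Lemma \ref{lem:place}, this shows that $D(u)$ is prefix-closed. Its phrases have length at most $2L$.

\medskip\noindent\emph{The number of phrases.}
Pick a point of $I(T)$, and let $(J_0,u_0),(J_1,u_1),\dots$ be the branch of cells whose intervals contain it. Each $u_{j+1}$ is $u_j$ followed by a phrase of $D(u_j)$. By \eqref{eq:child},
\[
Q(u_k)\le|J_{k-1}|\le B^{-(k-1)} .
\]
For $k=1+\lceil\ln(1/Q(T))/\ln B\rceil$ this is at most $Q(T)$, so $u_k$ is not a proper prefix of $T$. Since $I(u_k)$ meets $I(T)$, it follows that $T$ is a prefix of $u_k$. Thus $T$ has a parsing with at most $k$ phrases. By Proposition \ref{pro:flex}, the flexible parsing has
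\[
N(T)\le\frac{\ln(1/Q(T))}{\ln B}+2 .
\]
Finally, $\ln M-\ln B\le2(4L+2)/M\le20\ln M/(\delta M)$ and $\ln B\ge\frac12\ln M$. Hence $\ln M/\ln B\le1+40/(\delta M)$.
\end{proof}

The construction is effective. The children of a cell hosted by $u$ depend only on the model within $2L$ letters after $u$. Each endpoint of a run, and each host, is found by descending $O(L)$ levels. Moreover, the parent of a cell is hosted by a shorter prefix of the text. So the encoder and the decoder can maintain the dictionary in one scan, with $O(ML)$ exact arithmetic operations and queries to $Q$ per letter. The parser itself is the ordinary flexible parser and makes no use of probabilities.

Taking $Q=P$ gives the upper bound announced in the introduction.

\begin{corollary}\label{cor:source}
For every binary finite-state source and all large $M$, there is a prefix-closed dictionary of size $M$ over which the flexible parsing has $R_n=O(n/M+\ln M)$.
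\end{corollary}

With a dictionary of polynomial size, no assumption on the model is needed.

\begin{corollary}\label{cor:any}
Let $n\ge256$ and $n^2\le M\le2n^2$, and let $Q$ be any probability distribution on $\{0,1\}^n$. There is a prefix-closed dictionary of size $M$ over which the flexible parsing of every $T\in\{0,1\}^n$ costs at most $\ln(1/Q(T))+45\ln n$.
\end{corollary}

\begin{proof}
Put $\delta=1/n$ and $Q'(a\mid u)=\delta+(1-2\delta)Q(a\mid u)$, taking $Q(a\mid u)=\frac12$ where it is undefined. Then $\ln(1/Q'(T))$ is at most $\ln(1/Q(T))+3$, and also at most $n\ln n$. We have $\delta M\ge n\ge20\ln M$. Theorem \ref{the:prefix}, applied to $Q'$, bounds the cost by $\ln(1/Q(T))+3+40\ln n+2\ln(2n^2)$, which is within the stated bound.
\end{proof}

By Kraft's inequality, every prefix code for binary texts of length $n$ is therefore matched by a dictionary scheme, on each text, within $O(\log n)$ bits. We may also take for $Q$ the Krichevsky--Trofimov mixture of a fixed order $r$ \cite{kt}. It satisfies $\ln(1/Q(T))\le\ln(1/P(T))+O(2^r\ln n)$ for all Markov sources $P$ of order $r$. For each $n$, one dictionary of size $O(n^2)$ then has $R_n=O(\log n)$ on all these sources at once, which is the optimal order for a universal code \cite{rissanen}. By Theorem \ref{the:greedy}, greedy parsing with $M=n^{\Theta(1)}$ has $R_n=\Omega(n/\log n)$ on every admissible source, even when the source is known.

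The gain survives if the dictionary must be drawn from a sliding window.

\begin{corollary}\label{cor:window}
Let $P$ be a binary memoryless source. There is an integer $q$ such that the following holds for all large $M$, with $h=M^q$. Some prefix-closed dictionary of size $M$ depends only on the last $h$ letters of the processed text, consists of the two letters and of factors of that window, and has redundancy $O(1/M)$ per symbol under flexible parsing.
\end{corollary}

\begin{proof}
Let $D$ be given by Theorem \ref{the:prefix} for $Q=P$. Let $r$ be least with $P(0^r)\le M^{-2}$. Then $P(0^r)\ge\delta M^{-2}$ and $r=O(\ln M)$. Cut the text at its start and after every occurrence of $0^r$. If the part $v$ of $u$ after the last cut has length at most $M^3$, put $D'(u)=D(v)$. Otherwise put $D'(u)=\{0,1\}$. Then delete from $D'(u)$ the phrases of length at least two that do not occur in the window. For $q\ge4$, the result depends only on the window, and it is prefix-closed.

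By Proposition \ref{pro:flex}, it suffices to exhibit a good parsing. Parse each segment between cuts as in Theorem \ref{the:prefix}, and spell out letter by letter each phrase that is missing from $D'$. A phrase starting at a position $i\ge h$ can be missing only if the previous $M^3$ letters avoid $0^r$, or if the window avoids some word of length $2L$. The probability of this event is at most
\[
(1-\delta M^{-2})^{\lfloor M^3/r\rfloor}+4^L(1-\delta^{2L})^{\lfloor h/2L\rfloor}.
\]
Since $L=O(\ln M)$, this is at most $M^{-3}$ when $q$ and $M$ are large. The expected number of segments is at most $1+nM^{-2}$, and their informations add up to $y(T)$. Hence
\[
R_n\le\frac{40H_n}{\delta M}+2(1+nM^{-2})\ln M+2L\,(h+nM^{-3})\ln M .
\]
Divide by $n$ and let $n$ tend to infinity.
\end{proof}

So, on a biased binary memoryless source, the LZ77 dictionary of a window of length $h$ has redundancy $\Omega(1/\log h)$ per symbol under every parsing. A suitable prefix-closed part of it, chosen with knowledge of the source, has redundancy $h^{-\Omega(1)}$.

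\section{Optimal Parsing Redundancy}\label{sec:limits}

We now show that little more can be asked of Corollary \ref{cor:source}. In this section $N(T)$ is the number of phrases of an optimal parsing. First, the exponent of $M$ cannot be improved.

\begin{theorem}\label{the:tight}
Let $P$ be a binary memoryless source. There is $c>0$ such that, for all large $M$ and all $n$, every prefix-closed dictionary of size $M$ has
\[
R_n\ge\frac{cn}{M\ln M}-4\ln(2n).
\]
\end{theorem}

\begin{proof}
Set $N=0$ on the empty word. For each nonempty word $v$ that has a parsing, fix one factorization $v=uw$ with $w\in D(u)$ and $N(v)=N(u)+1$. Let $A(u)\subseteq D(u)$ be the set of phrases $w$ used with $u$ in these factorizations. Put $\varphi(u)=1$ if $|A(u)|=M$, and $\varphi(u)=1-1/M$ otherwise.

Let $\xi(w)=y(w)-\ln M$. Let $s=a/M$, where $0<a\le1/(3C)$ is a small constant, and put $f(w)=e^{-s\xi(w)}=(MP(w))^s$. We claim that
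\begin{equation}\label{eq:step}
\sum_{w\in A(u)}f(w)\varphi(uw)\le(M-aC)\,\varphi(u).
\end{equation}

By Lemma \ref{lem:count}(a), at most $CMe^{-t}$ words have $\xi\le-t$. Integrating over $t>0$ gives $\sum_{\xi(w)<0}|\xi(w)|\le CM$. On these words $s|\xi|\le s\ln M\le1$, so that $f-1\le2s|\xi|$. Hence the left side of \eqref{eq:step} is at most
\[
|A(u)|+2aC-G,\qquad\text{where}\quad G=\sum_{w\in A(u)}\bigl(1-\min(f(w),1)\,\varphi(uw)\bigr).
\]
Every term of $G$ is nonnegative. If $|A(u)|\le M-2$, then \eqref{eq:step} follows from $3aC\le1$. Otherwise $|A(u)|=M\varphi(u)$, and it suffices to show that $G\ge3aC$.

Suppose first that at least $M/2$ words of $A(u)$ have $\xi>12C$. Each of them contributes at least $1-e^{-12Cs}\ge6Cs$ to $G$, and we are done.

Otherwise at least $M/3$ words of $A(u)$ have $\xi\le12C$. At most $M/6$ words have $\xi\le-\ln(6C)$, so at least $M/6$ phrases have $\xi$ between these two constants. A branch of the trie of $D(u)$ contains a bounded number of such phrases. The trie therefore has at least $c_1M$ leaves, where $c_1>0$ does not depend on $a$. It has at least $c_1M-1$ nodes with two children. Leave out the root, and the phrase outside $A(u)$ if there is one. There remain at least $c_1M/2$ words $w\in A(u)$ with $w0,w1\in D(u)$.

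For such a word $w$, both $N(uw0)$ and $N(uw1)$ are at most $N(u)+1=N(uw)$. So $A(uw)$ contains no letter. A nonempty prefix-closed set does contain a letter, and hence $|A(uw)|<M$. Thus $w$ contributes at least $1/M$ to $G$, and $G\ge c_1/2\ge3aC$ for small $a$. This proves \eqref{eq:step}.

By induction on $k$, the sum of $P(v)^s\varphi(v)$ over all words with $N(v)=k$ is at most $\bigl((M-aC)M^{-s}\bigr)^k$. Apply Lemma \ref{lem:kraft} with $g=aC/M$ and $K=2$.
\end{proof}

Second, the dictionary has to be dynamic. We use the Kolmogorov--Rogozin inequality \cite{rogozin} in the following form. Let $\xi_1,\dots,\xi_\ell$ be independent copies of a random variable that falls in each closed interval of length $d$ with probability at most $1-\epsilon$. Then their sum falls in each such interval with probability at most $C_0/\sqrt{\ell\epsilon}$, where $C_0$ is an absolute constant.

\begin{theorem}\label{the:static}
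Let $P$ be a non-uniform memoryless source over any alphabet. There is $c>0$ such that, for all large $M$ and all $n$, every static dictionary of size $M$ has $R_n\ge cn/\ln M-O(\ln(nM))$.
\end{theorem}

\begin{proof}
Adding phrases does not increase $N$, so let $D$ have exactly $M$ phrases. Let $V_k$ be the sum of $\sqrt{P(u)}$ over the \emph{distinct} words $u$ that are concatenations of $k$ phrases, divided by $M^{k/2}$. Then $V_{j+k}\le V_jV_k$, and $V_1\le C+1$ by Lemma \ref{lem:count}(a). We shall find $\ell$ and $\gamma<1$, depending only on $P$, such that $V_\ell\le\gamma$.

Take $d$ and $\eta$ from Lemma \ref{lem:count}(b). Fix $0<\epsilon<1$ so small that
\[
\gamma_1=\sqrt{1-\eta}+(C+1)\sqrt\epsilon<1 .
\]
Suppose first that some interval $[t,t+d]$ contains the informations of at least $(1-\epsilon)M$ phrases. We may take $t>0$. By Lemma \ref{lem:count}(b) and the Cauchy--Schwarz inequality, these phrases contribute at most $\sqrt{1-\eta}$ to $V_1$. The others contribute at most $(C+1)\sqrt\epsilon$. So $V_\ell\le\gamma_1$ for every $\ell\ge1$.

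If there is no such interval, the Kolmogorov--Rogozin inequality applies to the information of a uniformly chosen phrase. Let $A>0$. Classify the concatenations $u$ of $\ell$ phrases according to whether $y(u)-\ell\ln M$ is less than $-A$, greater than $A$, or in between. For the first class use Lemma \ref{lem:count}(a). The second class has at most $M^\ell$ words. The third has at most $M^\ell(2A/d+1)C_0/\sqrt{\ell\epsilon}$ words. Hence
\[
V_\ell\le Ce^{-A/2}+e^{-A/2}+e^{A/2}\Bigl(\frac{2A}d+1\Bigr)\frac{C_0}{\sqrt{\ell\epsilon}} .
\]
Choosing first $A$ and then $\ell$ makes this at most $\frac12$.

In both cases $V_k\le C_2e^{-gk}$ for all $k$, with constants $C_2\ge1$ and $0<g\le1$. A text of length $n$ with $N(T)=k$ extends a concatenation $u$ of $k-1$ phrases and has $P(T)\le P(u)$. Each $u$ serves at most $M$ such texts. Apply Lemma \ref{lem:kraft} with $s=\frac12$ and $K=C_2M$.
\end{proof}

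Third, some restriction on the alphabet is necessary. A text over a large alphabet can be written in binary and handled by Corollary \ref{cor:any}, but phrases may then end inside a letter. This cannot always be avoided.

\begin{proposition}\label{pro:large}
Let $P$ be a non-lattice memoryless source whose entropy $H$ per letter exceeds $e$ nats. There is $c>0$ such that, for all large $M$ and all $n$, every dynamic dictionary of size $M$ has $R_n\ge cn/\ln M-4\ln(nM)$.
\end{proposition}

\begin{proof}
The measure that puts mass $P(w)$ at $y(w)$, for every word $w$, is the renewal measure of a non-arithmetic distribution with mean $H$. For $0\le s<1$, the key renewal theorem \cite[Chapter XI]{feller} gives
\[
\sum_{y(w)\le t}P(w)^s\sim\frac{e^{(1-s)t}}{(1-s)H}\qquad(t\to\infty).
\]
Take $t=\ln(MH)$. For every $u$,
\[
\sum_{w\in D(u)}P(w)^s\le Me^{-st}+\sum_{y(w)\le t}\bigl(P(w)^s-e^{-st}\bigr)=(1+o(1))\,\frac{H^{-s}}{1-s}\,M^{1-s}.
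\]
Since $\ln H>1$, we can fix $0<s\le\frac12$ with $H^{-s}<1-s$. For large $M$ the sum is then at most $e^{-g}M^{1-s}$, with a constant $0<g\le1$. Multiply this bound over the first $k-1$ phrases, allow $M$ choices for the last one, and apply Lemma \ref{lem:kraft} with $K=M$.
\end{proof}

\medskip

We do not know which non-binary sources admit redundancy $o(1/\log M)$ per symbol. Nor do we know whether the factor $\log M$ between Corollary \ref{cor:source} and Theorem \ref{the:tight} can be removed.

\end{document}
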